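# Exact Multiple Relay Selection for Network Beamforming over Independent Channels with Individual Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers the joint choice of $K$ out of $N$ amplify-and-forward relays and of their beamforming weights, under individual power constraints, for independent channels with known second-order statistics. Blanco and Nájar showed how to maximize the signal-to-noise ratio (SNR) for a fixed subset. They described the joint problem as NP-hard and selected the subset heuristically. We solve the joint problem exactly. A randomized algorithm, whose answer is always correct, finds a global optimum with an expected $O(NK^{1/3}\log^7N)$ operations on real numbers and an expected $O(\log N)$ fixed-subset problems. For relative accuracy $\varepsilon$, the total expected cost is $O(NK^{1/3}\log^7N+K\log^2N\log(1/\varepsilon))$. The exponent $1/3$ can be replaced by any $\delta>0$ for which $n$ planar points have $O(n^{1+\delta})$ halving lines. For rational normalized data, an optimal subset is also computable in deterministic polynomial time. In contrast, adding a total power budget makes the problem NP-hard.

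**Index Terms**—Multiple relay selection, distributed beamforming, global optimization, $k$-levels, parametric search, computational complexity.

## I. INTRODUCTION

In distributed beamforming, several relays scale and rotate the signal received from a source so that their contributions add coherently at the destination. Each relay has its own power supply, and each active relay adds signaling and synchronization costs. It is therefore natural to limit both the power of every relay and the number of relays in use.

The design of the weights for a given set of relays is well studied. Jing and Jafarkhani [2] solved it for perfectly known channels. Havary-Nassab et al. [3] applied semidefinite relaxation when only second-order statistics are known. Li, Petropulu and Poor [4] obtained exact solutions for uncorrelated Rayleigh fading and for at most three relays. Blanco and Nájar [1, Theorems 2 and 3] proved that, for independent channels with arbitrary means, optimal weights can be read from the solution of one semidefinite program.

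Less is known about the choice of the set. Suboptimal ordering rules for full-power relays appear in [5]. In [1], the joint choice of $K$ relays and their weights is stated, without proof, to be NP-hard. The subset is found there by an $l_1$-based relaxation that performs well in simulations but has no optimality guarantee. The exact benchmark in [1] examines all $\binom NK$ subsets, and we know of no earlier exact polynomial-time method for this problem.

In other subset problems, a successful principle is to fix a few auxiliary variables so that the objective separates, and then to enumerate the resulting rankings. It underlies algorithms for convex matroid optimization [6], fixed-rank sparse principal components [7], structured sparse regression [8] and fixed-rank convex maximization over comonotone sets [9]. These theorems do not directly cover a ratio of full-rank quadratic forms with individual amplitude limits, but we start from the same principle.

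This paper extends the exactness result of [1] from a fixed subset to the joint problem, in the same channel model. Each relay receives a score, which is a parabolic arc followed by a straight ray as a function of one auxiliary variable. We show that two scores change order at most once, and that the changes among the $K$ best scores can be counted by means of straight lines. We then generate the candidate subsets with a recursion of logarithmic expected depth. With Dey's bound on halving lines [10], the selection costs $NK^{1/3}$ expected operations up to logarithmic factors, together with an expected $O(\log N)$ fixed-subset problems.

Section II states the problem. Section III presents the method and the theorems, Section IV compares the complexities, and Section V concludes. The proofs are in the appendices.

*Notation:* Boldface letters denote vectors and matrices, and $(\cdot)^T$ and $(\cdot)^H$ are the transpose and the conjugate transpose. The $i$th unit vector is $\mathbf e_i$, the number of nonzero entries of $\mathbf w$ is $\operatorname{card}(\mathbf w)$, and the size of a set $S$ is $|S|$.

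## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1]. A source of power $P_s$ reaches a destination through $N\ge2$ single-antenna relays, with no direct link. The source–relay channels $h_i$ and the relay–destination channels $g_i$ are mutually independent. Relay $i$ multiplies its observation by the conjugate of $w_i$ and has power limit $P_i$. The noise variances are $\sigma_r^2$ at the relays and $\sigma_d^2$ at the destination. We assume that $\sigma_r^2$, $\sigma_d^2$, $P_i$ and $E|g_i|^2$ are positive.

Define a vector $\mathbf v$ and nonnegative diagonal matrices $\boldsymbol\Lambda,\mathbf B,\mathbf D$ by

$$
\begin{aligned}
v_i&=\sqrt{P_s}\,E\{h_i\}E\{g_i\}, & \Lambda_{ii}&=P_sE|h_i|^2E|g_i|^2-|v_i|^2,\\
B_{ii}&=\sigma_r^2E|g_i|^2, & D_{ii}&=P_sE|h_i|^2+\sigma_r^2 .
\end{aligned}
$$

### A. Joint selection and beamforming

For $1\le K\le N$, the problem is

$$
\max_{\mathbf w}\ \frac{\mathbf w^H(\boldsymbol\Lambda+\mathbf v\mathbf v^H)\mathbf w}{\mathbf w^H\mathbf B\mathbf w+\sigma_d^2}
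\quad\text{s.t.}\quad D_{ii}|w_i|^2\le P_i\ \ \forall i,\qquad \operatorname{card}(\mathbf w)\le K. \tag{1}
$$

Problem (17) of [1] has $\operatorname{card}(\mathbf w)=K$, which gives the same supremum by continuity.

By the triangle inequality, it is optimal to give $w_i$ the phase of $v_i$, with $\angle0=0$. Put $q_i=P_i/D_{ii}$ and

$$
w_i=\sqrt{q_i}\,x_i\,e^{\mathrm j\angle v_i},\qquad 0\le x_i\le1. \tag{2}
$$

In terms of the *normalized data* $a_i=|v_i|\sqrt{q_i}$, $\lambda_i=\Lambda_{ii}q_i$, $b_i=B_{ii}q_i$ and $\sigma_d^2$, the SNR is

$$
\rho(\mathbf x)=\frac{(\mathbf a^T\mathbf x)^2+\sum_i\lambda_ix_i^2}{\sum_ib_ix_i^2+\sigma_d^2}. \tag{3}
$$

We number the relays so that $a_1\ge\dots\ge a_N\ge0$.

### B. The fixed-subset problem and the cost model

Let $t_S$ be the maximum of $\rho$ over the vectors in $[0,1]^N$ supported in $S$. Computing $t_S$ and a maximizer is the *fixed-subset problem*, which is the problem settled by [1, Theorems 2 and 3]. The value of (1) is $t^\star=\max_{|S|=K}t_S$.

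Except in Theorems 3 and 4, which concern bit complexity, we count operations on real numbers. An operation is an arithmetic step, a comparison, the drawing of a random integer, or the extraction of the real roots of a polynomial whose degree is bounded by an absolute constant.

Call $\delta>0$ *admissible* if the following holds uniformly in $k$: among the intersection points of $n$ nonvertical straight lines in general position, only $O(n^{1+\delta})$ have exactly $k$ lines above them. By point–line duality and padding with extra lines, this is equivalent to an $O(n^{1+\delta})$ bound on halving lines. Dey's theorem [10] states that **$\delta=1/3$ is admissible**. Throughout, $\delta$ is a fixed admissible exponent, and implied constants depend only on $\delta$.

## III. THE PROPOSED METHOD

### A. Selection of the candidate subsets

We begin with Dinkelbach's transformation [11], which was applied to the diagonal case in [4]. For a real number $t$, let $c_i=tb_i-\lambda_i$ and

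$$
H_S(t)=\max_{\mathbf x}\Big\{(\mathbf a^T\mathbf x)^2-\sum_ic_ix_i^2-t\sigma_d^2\Big\}, \tag{4}
$$

where $\mathbf x\in[0,1]^N$ is supported in $S$. The expression in braces is $\rho(\mathbf x)-t$ times the denominator of (3). Hence

$$
\operatorname{sign}H_S(t)=\operatorname{sign}(t_S-t). \tag{5}
$$

Since $(\mathbf a^T\mathbf x)^2=\max_{s\ge0}(2s\,\mathbf a^T\mathbf x-s^2)$, exchanging the two maximizations gives

$$
H_S(t)=\max_{s\ge0}G_S(s)-t\sigma_d^2,\qquad G_S(s)=\sum_{i\in S}\phi_i(s)-s^2, \tag{6}
$$

where $\phi_i(s)=\max_{0\le x\le1}(2sa_ix-c_ix^2)$ is the *score* of relay $i$. The score and a maximizing amplitude $\xi_i(s)$ are

$$
\big(\phi_i(s),\,\xi_i(s)\big)=
\begin{cases}
\big(s^2a_i^2/c_i,\ \ sa_i/c_i\big), & sa_i<c_i,\\
\big(2sa_i-c_i,\ \ 1\big), & sa_i\ge c_i.
\end{cases} \tag{7}
$$

In the second case the relay is called *saturated*. This happens from the *knee* $\kappa_i=\inf\{s\ge0:sa_i\ge c_i\}$ onward, with $\inf\emptyset=\infty$.

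*Lemma 1:* Let $i<j$ and $0<s<s'$. If $\phi_i(s)\ge\phi_j(s)$, then $\phi_i(s')\ge\phi_j(s')$.

*Proof:* See Appendix A.

For $s>0$, rank the relays by decreasing score, with ties resolved in favor of the smaller index. By Lemma 1 and continuity, each pair $i<j$ has a *crossing point* $\theta_{ij}\in[0,\infty]$ such that $i$ is above $j$ exactly when $s\ge\theta_{ij}$. It is found by solving at most three equations of degree at most two.

Let $\mathcal L(t)$ be the family of sets that occur as the $K$ best relays for some $s>0$.

*Theorem 1:* For every real $t$, we have $|\mathcal L(t)|=O(NK^\delta)$ and

$$
\operatorname{sign}\max_{S\in\mathcal L(t)}H_S(t)=\operatorname{sign}(t^\star-t). \tag{8}
$$

In particular, $\mathcal L(t^\star)$ contains an optimal subset for (1).

*Proof:* See Appendix B.

### B. Computation of the beamforming weights

Let $s$ maximize $G_S$, and set $x_i=\xi_i(s)$ on $S$ and $x_i=0$ elsewhere. The expression in (4) is then at least $G_S(s)-t\sigma_d^2$, so this vector attains (4). Consequently, $\rho(\mathbf x)\ge t$ whenever $t\le t_S$. At $t=t_S$, formulas (2) and (7) give optimal weights for $S$.

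*Lemma 2:*

1. For fixed $t$, a set $S$ can be maintained so that inserting a relay, deleting a relay, and computing $H_S(t)$ with a maximizer of $G_S$ each take $O(\log N)$ operations.
2. For $|S|=K$ and $0<\varepsilon<1$, one can compute a number $\tau\ge t_S$ and a vector $\mathbf x\in[0,1]^N$ supported in $S$ with $\rho(\mathbf x)\ge(1-\varepsilon)\tau$ in $O(K\log N\log(N/\varepsilon))$ operations.

*Proof:* See Appendix C.

### C. Generation of the candidates

Sorting all crossing points would take quadratic time. Instead, we divide the $s$-axis recursively and set aside the relays whose status is already decided. A similar reduction is used in offline spanning tree algorithms [12].

Fix $t$ and an interval $I=(\alpha,\beta)$ with $0\le\alpha<\beta\le\infty$. Relay $i$ *dominates* $j$ on $I$ if it is above $j$ throughout $I$. By Lemma 1, it suffices to check the rankings just after $\alpha$ and just before $\beta$. Partition the relays into three sets:

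- $Z(I)$ contains those that dominate at least $N-K$ relays. They are among the $K$ best throughout $I$.
- $Y(I)$ contains those dominated by at least $K$ relays. They are never among the $K$ best on $I$.
- $W(I)$ contains the remaining, *undecided* relays.

If $J\subseteq I$, then $Z(I)\subseteq Z(J)$ and $Y(I)\subseteq Y(J)$. The next two lemmas show that only undecided relays need further work, and that there are few of them.

*Lemma 3:* Let $J\subseteq I$, $W=W(I)$, $k=K-|Z(I)|$ and $i\in W$. Then $i\in Y(J)$ if and only if at least $k$ members of $W$ dominate $i$ on $J$. Likewise, $i\in Z(J)$ if and only if $i$ dominates at least $|W|-k$ members of $W$ on $J$.

*Lemma 4:* Every finite family $\mathcal I$ of disjoint intervals satisfies

$$
\sum_{I\in\mathcal I}|W(I)|=O(NK^\delta\log N).
$$

*Proof of Lemmas 3 and 4:* See Appendix D.

If no two members of $W(I)$ cross in $I$, dominance orders $W(I)$ totally, and Lemma 3 with $J=I$ forces $W(I)=\emptyset$. We can therefore define a random tree $\mathcal T(t)$ with root $(0,\infty)$ as follows.

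A node $I$ with $W(I)=\emptyset$ is a leaf and carries the set $Z(I)$. At any other node, choose uniformly a pair in $W(I)$ that crosses in $I$, and split $I$ at its crossing point. There are at most $\binom N2+1$ leaves. The ranking is right-continuous in $s$, so the leaves carry exactly the members of $\mathcal L(t)$, possibly with repetitions.

*Lemma 5:* The depth $\Delta$ of $\mathcal T(t)$ has expectation $O(\log N)$. Building the tree takes $O((\Delta+1)NK^\delta\log^2N)$ operations. For any $t'$, the values $H_S(t')$ at all its leaves can be computed within the same bound.

*Proof:* See Appendix E.

By (8), we can thus decide whether $t<t^\star$, $t=t^\star$ or $t>t^\star$ in expected $O(NK^\delta\log^3N)$ operations. We call this a *test* of $t$.

### D. Description of the algorithm

The value $t^\star$ is unknown, but tests allow us to build $\mathcal T(t^\star)$ by Megiddo's parametric search [13]. The best leaf is then found by random elimination, a standard device in geometric optimization [14].

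**Algorithm 1: Exact relay selection**

STEP 1) CANDIDATES: Build $\mathcal T(t^\star)$ by parametric search, as detailed in Appendix F. Set $t=-1$.

STEP 2) SELECTION: While some leaf set $S$ has $H_S(t)>0$:

- A) Choose one such leaf uniformly at random.
- B) Solve its fixed-subset problem, store the solution $\mathbf x$, and set $t=t_S$.

STEP 3) WEIGHTS: Return the weights (2) for the last stored $\mathbf x$.

*Theorem 2 (main result):* Consider any instance of (1) and any admissible $\delta$, in particular $\delta=1/3$.

1. Algorithm 1 always returns a global optimum. It solves an expected $O(\log N)$ fixed-subset problems and uses an expected $O(NK^\delta\log^7N)$ further operations.
2. Let $0<\varepsilon<1$. If step 2B uses Lemma 2 and sets $t=\tau$, the output is always feasible and has SNR at least $(1-\varepsilon)t^\star$. The expected total number of operations is
$$
O\big(NK^\delta\log^7N+K\log^2N\log(1/\varepsilon)\big).
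$$

The expectations refer only to the random choices of the algorithm.

*Proof:* See Appendix F.

Polynomial solvability does not depend on randomness or on exact real arithmetic.

*Theorem 3:* For rational normalized data, an optimal subset for (1) can be found deterministically in time polynomial in the binary length of the input. The same holds for deciding whether $t^\star\ge t$ for a given rational $t$.

*Proof:* See Appendix G.

With this encoding, (1) is therefore not NP-hard unless $\mathrm P=\mathrm{NP}$. If the $a_i$ are only square roots of rationals, rounding them within a factor $1\pm\eta$ changes every SNR by a factor between $(1-\eta)^2$ and $(1+\eta)^2$. Theorem 3 then gives a subset of relative accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

### E. Effect of a total relay power constraint

Relay $i$ transmits with power $P_ix_i^2$. A common budget couples the relays in (6), and this changes the complexity.

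*Theorem 4:* Problem (1) with the additional constraint $\sum_iP_ix_i^2\le P_T$ is NP-hard, even for deterministic channels with rational normalized data and integer power limits.

*Proof:* See Appendix H.

## IV. COMPARISON OF COMPLEXITIES

The comparison here is analytical, and no simulations are reported.

| Method | Guarantee | Cost |
|---|---|---|
| Exhaustive search | Optimal | $\binom NK$ fixed-subset problems |
| Relaxation of [1] | None proved | A sequence of $N\times N$ semidefinite programs |
| Theorem 2, part 1 | Optimal | Expected $O(NK^{1/3}\log^7N)$ operations and $O(\log N)$ fixed-subset problems |

For small networks there is also an explicit bound. Whenever the set of the $K$ best relays changes, Lemma 1 shows that its sum of indices decreases. Hence $|\mathcal L(t)|\le K(N-K)+1$. In the example $N=20$, $K=12$ of [1], a test needs at most 97 of the 125970 subsets.

Parametric search can be omitted in an implementation. Bisection on $t$ with tests, started from (12) with the maximum taken over all relays, reaches relative accuracy $\varepsilon$ in expected $O(NK^\delta\log^3N\log(N/\varepsilon))$ operations.

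Finally, progress on halving lines transfers directly to Theorem 2. The preprint [15] gives an admissible $\delta<1/3$. Gu has announced the bound $n^{1+o(1)}$, as reported in [16]. Conditional on that announcement, Theorem 2 holds for every $\delta>0$, which is almost the cost of reading the input. Lemma 1 alone would not allow this conclusion. Dey's bound extends to curves that cross at most once [17], but such curves can have a polynomially superlinear number of halving crossings [16]. For this reason Appendix B reduces the scores to straight lines. None of our proofs uses [15] or [16].

## V. CONCLUSIONS

For independent channels and individual power limits, the best $K$ relays can be selected exactly with a subquadratic expected number of operations and a logarithmic expected number of fixed-subset problems. An additional total power budget makes the problem NP-hard. The method uses the diagonal-plus-rank-one structure of the signal matrix, and we make no claim for arbitrarily correlated channels.

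## APPENDIX A
## PROOF OF LEMMA 1

Recall that $a_i\ge a_j$. If $a_j=0$, then $\phi_j$ is constant and $\phi_i$ is nondecreasing, so the claim holds. Otherwise put $\gamma_m=c_m/a_m^2$ for $m=i,j$. Then

$$
\phi_m(s)=\max_{0\le y\le a_m}(2sy-\gamma_my^2).
$$

If $\gamma_i\le\gamma_j$, then $\phi_i\ge\phi_j$ everywhere.

Suppose that $\gamma_i>\gamma_j$, and let $y$ attain $\phi_i(s)$. Since $s>0$, we have $y>0$. If $y\le a_j$, then $\phi_j(s)\ge2sy-\gamma_jy^2>\phi_i(s)$, contrary to the hypothesis. Thus $y>a_j$, and

$$
\phi_i(s')\ge\phi_i(s)+2(s'-s)y\ge\phi_j(s)+2(s'-s)a_j\ge\phi_j(s').\qquad\blacksquare
$$

## APPENDIX B
## PROOF OF THEOREM 1

For every $s>0$, the $K$ best relays maximize $G_S(s)$ among all $K$-subsets. Taking the supremum over $s>0$ and using continuity at zero, we get

$$
\max_{S\in\mathcal L(t)}H_S(t)=\max_{|S|=K}H_S(t).
$$

Together with (5), this proves (8). At $t=t^\star$, a maximizing set has $H_S(t^\star)=0$ and is optimal. It remains to bound $|\mathcal L(t)|$.

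*1) Reduction to generic data.* Fix finitely many positive sample points. We perturb the numbers $a_i,c_i$ without changing the rankings at these points.

By (7), $\phi_i(s)$ is continuous in $(a_i,c_i)$, and strictly increasing in $a_i$ for $s>0$. Increase $a_1,a_2,\dots,a_N$ in turn. Take each increment small enough to preserve all current strict inequalities among the sampled scores and among the $a_i$. This resolves every sampled tie in favor of the smaller index and gives $a_1>\dots>a_N>0$. A further small perturbation makes all the $a_i,c_i$ algebraically independent over $\mathbb Q$. Call such data *generic*.

For generic data, no $s>0$ is a tie point of two different pairs. Indeed, a tie point of one pair is algebraic over the data of that pair. The other pair contains a relay $i$ outside the first, and its tie equation would make $a_i$ algebraic over the remaining data.

The ranking therefore changes by one adjacent swap at a time. A swap has *position* $p$ if it exchanges ranks $p$ and $p+1$, where rank 1 is the best. Let $\nu_p$ be the number of these swaps. We show that

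$$
\nu_p=O(Np^\delta). \tag{9}
$$

*2) Reduction to straight lines.* Consider any $n$ of the relays, ranked among themselves. We claim that they make $O(n^{1+\delta})$ swaps at each position $p$.

Let $\ell_i(s)=2sa_i-c_i$, so that $\ell_i\le\phi_i$. We have

$$
\frac{d}{ds}\frac{\ell_i(s)}{s^2}=\frac{2(c_i-sa_i)}{s^3}.
$$

On $(0,\kappa_i)$, therefore, $\ell_i(s)/s^2$ is increasing, while $\phi_i(s)/s^2$ is constant. From the knee onward the two functions coincide and are nonincreasing. If $L(s)$ denotes the $p$th largest score, it follows that $L(s)/s^2$ is nonincreasing.

It also follows that an unsaturated relay is never overtaken. While unsaturated, it takes part in at most one swap at position $p$. Thus at most $n$ of these swaps involve an unsaturated relay.

Every other swap at position $p$ gives an intersection point $(s,L(s))$ of two of the lines $\ell_i$. Call these points *marked*. Their abscissae are distinct. Exactly $p-1$ scores lie strictly above a marked point. The number of lines strictly above it is therefore $p-1-e(s)$, where $e(s)$ counts the relays $m$ with

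$$
\ell_m(s)\le L(s)<\phi_m(s). \tag{10}
$$

Fix $m$. Condition (10) requires $s<\kappa_m$. On $(0,\kappa_m)$, divide it by $s^2$ and use the monotonicity properties above. The first inequality holds on an initial segment and the second on a final segment. Hence the marked points satisfying (10) form a consecutive block in left-to-right order.

For each nonempty block, add two steep lines. The first rises and lies above exactly the marked points from the start of the block onward. The second falls and lies above exactly the marked points up to the end of the block. Both lines lie above a marked point in the block, and exactly one lies above any other marked point.

If there are $n'$ nonempty blocks, every marked point now has exactly $p-1+n'$ lines above it. There are at most $3n$ lines. The original lines are in general position, and the added ones can be chosen to preserve this. Admissibility of $\delta$ bounds the number of marked points by $O(n^{1+\delta})$, which proves the claim.

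*3) Dependence on the position.* This step adapts a standard reduction for levels of lines [18]. Return to all $N$ relays. Let $u_i(s)$ count the relays $j>i$ above $i$, and let $u_i'(s)$ count the relays $j<i$ above $i$. By Lemma 1,

$$
u_i\text{ is nonincreasing},\qquad u_i'\text{ is nondecreasing},\qquad \operatorname{rank}(i)=1+u_i+u_i'. \tag{11}
$$

Call $i$ *eligible* when $u_i\le p$ and $u_i'\le p$. Each relay is eligible on an interval. At any point at most $2p+1$ relays are eligible, and they include the $p+1$ best. Each swap makes at most one relay newly eligible.

Cut the axis just after every $p$th new arrival. This gives at most $N/p+1$ pieces, and at most $3p+1$ relays are ever eligible in any one piece. A swap at position $p$ in a piece is also a swap at position $p$ among those relays. By step 2,

$$
\nu_p\le(N/p+1)\,O(p^{1+\delta}).
$$

Since $p<N$, this proves (9).

Finally, choose one sample point for each member of $\mathcal L(t)$ and apply step 1. We obtain $|\mathcal L(t)|\le\nu_K+1=O(NK^\delta)$, where $\nu_p=0$ for $p\ge N$. $\blacksquare$

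## APPENDIX C
## PROOF OF LEMMA 2

*1)* By (7), $G_S$ is continuously differentiable for $s>0$, and

$$
\frac{G_S'(s)}{2s}=\sum_{i\in S}a_i\frac{\xi_i(s)}s-1
$$

is nonincreasing and tends to $-1$. The sign of $G_S'$ at a positive finite knee therefore tells on which side a maximizer lies.

Between consecutive knees, $G_S(s)=(R-1)s^2+2Vs-C$. Here $R$ is the sum of $a_i^2/c_i$ over the unsaturated members of $S$, while $V$ and $C$ are the sums of $a_i$ and $c_i$ over the saturated members.

Store $S$ in a balanced search tree ordered by knee. Keep subtree sums of $a_i$, of $c_i$, and of $a_i^2/c_i$ for $c_i>0$. Updates take $O(\log N)$ operations. One descent finds a piece that contains a maximizer, together with its coefficients, and the quadratic is then maximized explicitly on that piece.

*2)* Let $\rho_S=\max_{i\in S}\rho(\mathbf e_i)$. For $\mathbf x$ supported in $S$, the Cauchy–Schwarz inequality gives

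$$
\rho(\mathbf x)\le K\sum_{i\in S}\frac{(a_i^2+\lambda_i)x_i^2}{b_ix_i^2+\sigma_d^2}.
$$

Each summand is nondecreasing in $x_i$, so

$$
\rho_S\le t_S\le K^2\rho_S. \tag{12}
$$

If $\rho_S=0$, return $\tau=0$ and $\mathbf x=\mathbf 0$. Otherwise bisect this bracket using (5). After $O(\log(N/\varepsilon))$ steps, each of cost $O(K\log N)$, we have $t_-\le t_S\le\tau$ with $t_-\ge(1-\varepsilon)\tau$. The vector of Section III-B, computed at $t_-$, has SNR at least $t_-$. $\blacksquare$

## APPENDIX D
## PROOFS OF LEMMAS 3 AND 4

*Lemma 3.* Dominance refers to $J$ throughout this proof. At each point of $I$, the $K$ best relays are $Z(I)$ together with the $k$ best members of $W$.

If $k$ members of $W$ dominate $i$, then $i$ is never among the $K$ best on $J$. Every member of $Z(I)$ then dominates $i$ as well, and so $i\in Y(J)$.

Conversely, let $i\in Y(J)$. Among $i$ and the members of $Y(I)$ that dominate $i$, choose a relay $i'$ that is maximal for dominance. By transitivity, no member of $Y(I)$ dominates $i'$. Since $i'\in Y(J)$, it has at least $K$ dominators, and at most $|Z(I)|$ of them lie outside $W$. Thus at least $k$ members of $W$ dominate $i'$, and they also dominate $i$.

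The assertion about $Z(J)$ follows by reversing the ranking and replacing $K$ by $N-K$, because $N-K-|Y(I)|=|W|-k$. $\blacksquare$

*Lemma 4.* In each $I\in\mathcal I$, choose points $\alpha'<\beta'$ at which the two end rankings of $I$ occur. These rankings determine $W(I)$. By step 1 of Appendix B, we may assume that the data are generic.

We count the pairs $(I,i)$ with $i\in W(I)$ according to the rank $r$ of $i$ at $\alpha'$.

*Case $r>2K$.* By Lemma 1, the number of dominators of $i$ is $u_i'(\alpha')+u_i(\beta')$, and this is less than $K$. Therefore

$$
u_i(\beta')<K,\qquad u_i(\alpha')=r-1-u_i'(\alpha')>K.
$$

By (11), this happens in at most one of the disjoint intervals for each $i$. The case contributes at most $N$ pairs.

*Case $r\le2K$.* Give each swap at position $p$ the weight $1/(|p-K|+1)$. There are two possibilities.

- If $r\le K$, put $d=K-r+1$. Relay $i$ starts above $N-r$ relays but dominates at most $N-K-1$. At least $d$ relays overtake it in $[\alpha',\beta']$.
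- If $r>K$, put $d=r-K$. Relay $i$ starts below $r-1$ relays but is dominated by at most $K-1$. It overtakes at least $d$ relays in $[\alpha',\beta']$.

In both cases $1\le d\le K$. The first $d$ swaps of $i$ in this interval have positions $p\in[r-d,\,r+d-1]$. These positions satisfy $|p-K|+1\le2d$ and $p<3K$, so the $d$ swaps have total weight at least $1/2$.

A swap belongs to at most one interval and involves two relays. By (9), the number of pairs in this case is at most

$$
4\sum_{p<3K}\frac{\nu_p}{|p-K|+1}=O\big(NK^\delta\log(2K)\big).\qquad\blacksquare
$$

## APPENDIX E
## PROOF OF LEMMA 5

Let $X(I)$ be the number of pairs in $W(I)$ that cross in $I$. Order their crossing points, with ties broken arbitrarily. If the chosen pair is the $m$th, the two children have at most $m-1$ and $X(I)-m$ such pairs. With probability at least $1/2$, both numbers are at most $3X(I)/4$.

The crossing points divide the axis into at most $N^2$ open pieces. Follow the nodes that contain a fixed piece. Along this path $X$ never increases, it starts below $N^2$, and the path ends when $X=0$. At most $2\log_{4/3}N+1$ of the splits can therefore be successful. Hoeffding's inequality and a union bound give

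$$
\Pr(\Delta>d)\le N^2e^{-d/8}\qquad\text{for integers }d\ge8\log_{4/3}N+4.
$$

Hence $E\Delta=O(\log N)$.

By Lemma 3, both children of $I$ can be classified by sorting $W(I)$ at their endpoints and computing dominance counts within $W(I)$. Given two sorted orders, these counts follow from standard inversion counting. The counts for $I$ itself give each undecided relay's number of crossing partners. To sample a crossing pair uniformly, choose a relay with probability proportional to this number, and then one of its partners uniformly.

A node thus costs $O(|W(I)|\log N)$ operations, and the initial classification costs $O(N\log N)$. Nodes of equal depth have disjoint intervals, so Lemma 4 gives the construction bound.

Store $Z(I)$ in full only at the root. At a child $J$ of $I$, store $Z(J)\setminus Z(I)$, which is contained in $W(I)$. A depth-first traversal visits all leaf sets with $O((\Delta+1)NK^\delta\log N)$ insertions, deletions and queries. Part 1 of Lemma 2, applied at $t'$, gives the evaluation bound. $\blacksquare$

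## APPENDIX F
## PROOF OF THEOREM 2

*Step 1.* We simulate the construction of $\mathcal T(t^\star)$, one depth at a time. Each endpoint is stored symbolically as $0$, $\infty$, or the pair whose crossing defines it. The construction depends on $t$ only through sorting comparisons. Each of these compares some $\theta_{ij}(t)$ with $0$, $\infty$ or another crossing point.

By (7), such a comparison is a first-order formula over the reals, of bounded size, in $t$ and the data of at most four relays. By the Tarski–Seidenberg theorem [19], it is equivalent to a fixed Boolean combination of polynomial sign conditions of bounded degree. We can therefore compute $O(1)$ *critical values* of $t$, in $O(1)$ operations, such that the outcome is constant on each complementary open interval.

Perform all sorts at one depth in parallel, using Batcher's sorting networks [20]. They have $O(\log^2N)$ rounds. By Lemma 4, a round contains $O(NK^\delta\log N)$ comparisons in total.

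For each round, sort its critical values and locate $t^\star$ among them by binary search, using $O(\log N)$ tests with fresh randomness. Either $t^\star$ equals a critical value, or it lies in a known open interval that contains none. In both cases all comparisons of the round can be answered exactly as at $t^\star$.

The tests are always correct, so the simulated tree has the distribution of $\mathcal T(t^\star)$. The simulation uses $O((\Delta+1)\log^3N)$ tests, each of conditional expected cost $O(NK^\delta\log^3N)$. This dominates the other work. Since $E\Delta=O(\log N)$, the expected cost is $O(NK^\delta\log^7N)$.

*Step 2.* Condition on the tree. Call a leaf *surviving* if $t_S>t$, which by (5) means $H_S(t)>0$. Initially all leaves survive.

In both versions of the algorithm, the new value of $t$ is at least the value $t_S$ of the chosen leaf. Only leaves with a strictly larger value can survive. The choice is uniform, so the expected number of survivors is at least halved in each iteration. The probability that any leaf survives $m$ iterations is at most $N^22^{-m}$, and the expected number of iterations is $O(\log N)$.

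Each iteration uses one traversal from Lemma 5 and one fixed-subset computation. The traversals cost an expected $O(NK^\delta\log^4N)$ operations in total. In part 2, the fixed-subset computations cost an expected $O(K\log^2N\log(N/\varepsilon))$. This proves both cost bounds.

*Correctness.* Each iteration eliminates the chosen leaf, so the loop terminates. By Theorem 1, some leaf is optimal, and hence $t\ge t^\star$ at termination. In part 1 the stored vector has $\rho(\mathbf x)=t$, so it is optimal. In part 2 it has $\rho(\mathbf x)\ge(1-\varepsilon)t\ge(1-\varepsilon)t^\star$. $\blacksquare$

## APPENDIX G
## PROOF OF THEOREM 3

For rational $t$, the finite crossing points are algebraic numbers of degree at most two and of polynomial encoding length. Sorting all of them exactly gives $\mathcal L(t)$ in deterministic polynomial time. Each $H_S(t)$ is computed in rational arithmetic as in Appendix C. By (8), this decides whether $t^\star\ge t$.

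To obtain an optimal subset, we bound the distance between distinct values $t_S$. Suppose that $t_S>0$, and let $\mathbf x$ attain it. Put $T=\{i:x_i=1\}$ and $U=\{i:0<x_i<1\}$. The set $T$ is nonempty, because otherwise scaling up $\mathbf x$ would increase $\rho$ (compare [1, Theorem 1]).

In (3), substitute

$$
y_0\sum_{i\in T}\mathbf e_i+\sum_{i\in U}y_i\mathbf e_i
$$

for $\mathbf x$, and replace $\sigma_d^2$ by $\sigma_d^2y_0^2$. The result is a quotient $\mathbf y^T\mathbf M\mathbf y/\mathbf y^T\mathbf Q\mathbf y$. The matrices are symmetric, have order at most $K$ and have rational entries of polynomial length. Moreover, $\mathbf Q$ is positive definite.

The quotient is invariant under scaling, so it has a local maximum at $y_0=1$, $y_i=x_i$. Its gradient vanishes there, which gives $\det(\mathbf M-t_S\mathbf Q)=0$.

Every $t_S$, including the value zero, is thus a root of a nonzero integer polynomial of degree at most $K$ with coefficients of polynomial length. Distinct roots of an integer polynomial of degree $d$ with $b$-bit coefficients are at least $2^{-\operatorname{poly}(d,b)}$ apart [19]. Applying this to products of two such polynomials gives a computable rational $\eta>0$, of polynomial length, such that distinct values $t_S$ differ by at least $\eta$.

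Start from the bracket $[0,K^2\max_i\rho(\mathbf e_i)]$. Polynomially many bisection steps give a rational $t$ with $t\le t^\star<t+\eta$. By (8), we can find $S\in\mathcal L(t)$ with $H_S(t)\ge0$. Then $t\le t_S\le t^\star<t+\eta$, and so $t_S=t^\star$. $\blacksquare$

## APPENDIX H
## PROOF OF THEOREM 4

Given positive integers $z_1,\dots,z_N$, $K$ and $P_T$, it is NP-complete to decide whether exactly $K$ of the $z_i$ sum to $P_T$. This problem contains equal-cardinality PARTITION [21].

Let $C=1+\max_iz_i$, $P_s=\sigma_r^2=1$, $\sigma_d^2=KC$ and $P_i=z_i$. Choose deterministic channels with

$$
|h_i|^2=\frac{(C+z_i)^2}{4z_i},\qquad |g_i|^2=|h_i|^2+1.
$$

The normalized data are $a_i=(C+z_i)/2$, $b_i=z_i$ and $\lambda_i=0$. The total relay power is $Q=\sum_iz_ix_i^2$.

For $0\le x\le1$,

$$
C+z_ix^2-2a_ix=(1-x)(C-z_ix)\ge0,
$$

with equality only at $x=1$. Summing over the at most $K$ active relays gives $2\mathbf a^T\mathbf x\le KC+Q$. Therefore

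$$
\rho(\mathbf x)=\frac{(\mathbf a^T\mathbf x)^2}{KC+Q}\le\frac{KC+Q}4\le\frac{KC+P_T}4 .
$$

Equality holds throughout if and only if exactly $K$ relays are active, all at full power, and their $z_i$ sum to $P_T$. Deciding whether the optimal SNR reaches $(KC+P_T)/4$ is thus NP-hard. $\blacksquare$
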